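# Rule Lists for Boolean Formulas and the Cost of a Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a Boolean formula be in order to take a majority vote? The answer determines how the theory of interpretable approximations of Bressan et al. (2024) carries over from decision trees to formulas. We approach the question by rewriting formulas as rule lists.

We prove that every De Morgan formula with $s$ leaves equals a rule list whose rules have at most $s/2^{\Omega(\sqrt{\log s})}$ literals. This is optimal up to the constant in the exponent, even if one only wants to explain a single prediction. For formulas with arbitrary two-input gates, we obtain rules that are polynomials over $\mathbb F_2$ of degree $s/2^{\Omega((\log s)^{1/3})}$.

It follows that majority on $n$ bits requires formulas of size $n\cdot 2^{\Omega((\log n)^{1/3})}$ over the full binary basis. This improves the $\Omega(n\log n)$ bound of Fischer, Meyer, and Paterson (1982). The new bound also holds for approximate majority, where it rises to $n\cdot 2^{\Omega(\sqrt{\log n})}$ in the De Morgan basis. As a consequence, the logarithmic interpretability rate of decision trees is unattainable for formulas, although the rate $O(\log^2(1/\varepsilon))$ is always attainable.

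**Keywords:** interpretability, formula size, decision lists, majority

## 1. Introduction

Bressan et al. (2024) call a concept interpretable when, under every distribution, it is well approximated by a small aggregation of hypotheses from a base class. When complexity is the depth of a decision tree, they show that every interpretable concept has approximations of error $\varepsilon$ and depth $O(\log(1/\varepsilon))$. For general complexity measures, such as formula size, their guarantee is polynomial in $1/\varepsilon$. They recover a logarithmic rate only under an additional assumption on the measure.

The difference lies in the cost of voting. Boosting produces $n=O(\log(1/\varepsilon))$ weak approximations whose vote is accurate. A tree takes this vote in depth $n$, whereas a formula cannot reuse intermediate results and may have to read each voter many times. The worst-case rate for formulas turns out to be the formula size of *approximate majority*, which must return the winner whenever the winner has two thirds of the votes.

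We prove lower bounds for this problem by showing that every formula has an interpretation noticeably simpler than the formula itself. The interpretation is a *rule list*: a sequence of statements "if this condition holds, predict this label", in which the first applicable statement decides. Approximate majority needs conditions on more than a third of the votes. Hence any saving in the length of the conditions gives a lower bound on formula size. Our saving comes from the following principle, applied at many scales.

> **Once the right half of a formula is constant, the other half is cheap to settle.**

### 1.1 Contributions

**The width of De Morgan formulas (Section 5).** Every formula with $s$ leaves over $\{\wedge,\vee,\neg\}$ is a rule list with conditions of length $s/2^{\Omega(\sqrt{\log s})}$. Conversely, we construct formulas for which no prediction can be explained with fewer than $s/2^{O(\sqrt{\log s})}$ literals. Monotone formulas always have an explanation of length at most $\sqrt s$, so negations change the answer almost quadratically.

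**Arbitrary binary gates (Section 6).** We extend the upper bound to all two-input gates by allowing polynomials as conditions. This gives the lower bound $n\cdot2^{\Omega((\log n)^{1/3})}$ for majority and approximate majority over the full binary basis. The factor after $n$ exceeds every power of $\log n$.

**Rates for general representations (Section 7).** For every complexity measure considered by Bressan et al., we improve the polynomial rate to $O(\log^2(1/\varepsilon))$. We also exhibit a concept that has logarithmic rate for trees but not for formulas. We do not determine the exact worst-case rate for formulas. Our construction shows that closing this gap needs a method other than rule lists.

## 2. Related Work

Superlinear formula lower bounds for symmetric functions over arbitrary binary gates begin with Hodes and Specker (1968). Fischer, Meyer, and Paterson (1982) proved an $\Omega(n\log n)$ bound for majority, which is, to our knowledge, the best previous bound. In the De Morgan basis, Khrapchenko (1971) proved an $\Omega(n^2)$ bound for exact majority. His argument counts adjacent inputs with different labels, and the promise of approximate majority excludes all such pairs. For monotone formulas, approximate majority has size $\Theta(n^2)$, by the length–width inequality of Moore and Shannon (1956) and the amplification method of Valiant (1984). We know of no earlier superlinear bound for approximate majority when negations are allowed and depth is unrestricted.

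The closest earlier arguments concern circuits of constant depth. Chaudhuri and Radhakrishnan (1996) showed that such circuits of nearly linear size can be made constant by fixing few variables, and so cannot compute approximate majority. Kopparty and Srinivasan (2012) extended this to parity gates by replacing partial assignments with *certifying polynomials*. The least degree of such a polynomial is also known as algebraic immunity (Meier, Pasalic, and Carlet, 2004). We take our overall strategy from these two circuit lower bounds. Their savings deteriorate with depth, and our contribution is a saving for formulas of any depth.

Rule lists are the decision lists of Rivest (1987). Certificates as explanations of individual predictions are studied by Blanc, Lange, and Tan (2021). Our proofs also use the intersection of paths and cuts from Moore and Shannon (1956), gate elimination in the style of Subbotovskaya (1961), the codes of Gallager (1963), and a coefficient argument in the style of Alon (1999).

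## 3. Preliminaries and Notation

Logarithms are to base 2. A *formula* $F$ is a binary tree with literals at the leaves and gates $\wedge,\vee,\oplus$ at the internal nodes. Its size $|F|$ is its number of leaves. It is a *De Morgan formula* if it has no $\oplus$ gate. We identify a node with the subformula below it, and a formula with the function it computes.

Negations can be pushed to the leaves without changing the size. Thus every formula with arbitrary two-input gates is equivalent to a constant or to a formula of the above form that is no larger. Similarly, replacing a subformula $G$ of $F$ by a constant and simplifying yields a constant or a formula of size at most $|F|-|G|$. The result is De Morgan if $F$ is.

All polynomials are multilinear polynomials over $\mathbb F_2$, viewed as functions on $\{0,1\}^n$. A polynomial $p$ *accepts* $x$ if $p(x)=1$. The *width* of a conjunction is its number of literals. A conjunction of width $t$ is a polynomial of degree at most $t$.

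A function on $\{0,1\}^n$ is an *approximate majority* if it equals $0$ on inputs of Hamming weight at most $n/3$ and equals $1$ on inputs of weight at least $2n/3$. Majority itself is an example. Let $A(n)$ be the least size of a De Morgan formula computing an approximate majority, and let $A_\oplus(n)$ be the least size of any such formula.

## 4. Explanations and Rule Lists

We use one local notion of interpretation and one global notion.

**Definition 1 (Explanation).** An *explanation* of $f\colon\{0,1\}^n\to\{0,1\}$ is a nonzero polynomial $p$ such that $f$ is constant on the points accepted by $p$.

When $p$ is a conjunction, this is a certificate: a set of feature values that suffices to determine the prediction.

**Definition 2 (Rule list).** A *rule list* is a sequence $(p_1,b_1),\dots,(p_m,b_m)$ of polynomials $p_i$ and bits $b_i$, with $p_m=1$. On input $x$ it returns $b_i$ for the first $i$ such that $p_i$ accepts $x$. Let $w_\oplus(f)$ be the least $t$ such that $f$ is computed by a rule list whose polynomials have degree at most $t$. Let $w(f)$ be the least $t$ such that $f$ is computed by a rule list of conjunctions of width at most $t$.

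For example, a decision tree of depth $d$ has $w\le d$. The disjunction of $n$ variables has $w=1$, although its decision trees have depth $n$. The parity of $n$ variables has $w=n$ and $w_\oplus=1$. Both measures are unchanged when $f$ is negated.

It helps to think of a rule list as a way to settle $f$ on any set of candidate inputs. Let $S\subseteq\{0,1\}^n$ be nonempty. To *condition* $S$ on a polynomial $p$ that accepts some point of $S$ is to replace $S$ by $\{x\in S:p(x)=1\}$. When studying $w$, we require $p$ to be a conjunction and call its width the *cost*. When studying $w_\oplus$, the cost is the degree. Successive conditionings amount to one conditioning on the product, whose cost is at most the sum of the costs.

**Lemma 3.** *We have $w(f)\le t$ if and only if every nonempty $S$ can be conditioned, at cost at most $t$, so that $f$ becomes constant on it. The same holds for $w_\oplus$.*

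**Proof.** Given a rule list and a set $S$, condition on the first rule that accepts a point of $S$. This rule decides every point of $S$ that it accepts.

Conversely, start with $S=\{0,1\}^n$. Take a conditioning that makes $f$ constant, append it to the list with that constant, and remove the accepted points from $S$. Repeat until $S$ is empty, and then append a default rule. ∎

We will use two operations on a subformula $G$. To *fix* $G$ is to make it constant at cost at most $w(G)$, or $w_\oplus(G)$ in the algebraic setting. We have no control over the resulting value. To *force* $G$ at a point $x\in S$ is to condition on the values that $x$ gives to the variables of $G$. This may cost as much as $|G|$, but it lets us choose any value that $G$ takes on $S$.

Taking $S=\{0,1\}^n$ in Lemma 3 shows that $f$ has an explanation of degree at most $w_\oplus(f)\le w(f)$. The following standard observation connects these measures to voting.

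**Lemma 4.** *Every explanation of an approximate majority $f$ on $n$ bits has degree greater than $n/3$. Hence $w(f)\ge w_\oplus(f)>n/3$.*

**Proof.** Suppose $f=1$ on the points accepted by $p\neq0$. Choose a monomial of $p$ that is minimal under inclusion, and let $x$ be its indicator vector. Then $p(x)=1$, so $f(x)=1$, and therefore $x$ has weight greater than $n/3$. This weight is at most $\deg p$. If instead $f=0$ on the accepted points, first substitute $1+x_i$ for each $x_i$. ∎

## 5. The Width of De Morgan Formulas

Our first main result determines the worst-case width, and the worst-case length of a shortest explanation, up to the constant in the exponent.

**Theorem 5 (Rule lists for De Morgan formulas).** *There are constants $c,C>0$ such that the following hold for all sufficiently large $s$.*

1. *Every De Morgan formula $F$ of size $s$ satisfies $w(F)\le s\cdot2^{-c\sqrt{\log s}}$.*
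2. *There is a De Morgan formula of size at most $s$ all of whose explanations have degree at least $s\cdot2^{-C\sqrt{\log s}}$.*

**Corollary 6.** $A(n)\ge n\cdot2^{\Omega(\sqrt{\log n})}$.

Indeed, a formula for an approximate majority has size $s>n/3$. Lemma 4 and item 1 then give $s\ge (n/3)\,2^{c\sqrt{\log(n/3)}}$.

The obstacle in proving item 1 is that different subformulas share variables. A choice of values for the subformulas that would determine the output may not be realized by any input. We avoid the obstacle by forcing only values that occur together at a point of $S$. To make this cheap, we cut the formula into small pieces and split the pieces into two classes. One class contributes little to any witness that the output is $1$, and the other contributes little to any witness that the output is $0$. It then suffices to fix either class, and we choose the cheaper one.

**Lemma 7 (Halving).** *Let $G$ be obtained from a binary tree of $\wedge$ and $\vee$ gates by placing formulas $G_1,\dots,G_N$, each of size at most $P$, at its leaves. Then*
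$$
w(G)\le \frac12\sum_{i=1}^N w(G_i)+\sqrt{|G|\,P}.
$$
*The same inequality holds for $w_\oplus$.*

**Proof.** Call the $G_i$ *pieces*. Pieces at different leaves are regarded as distinct, and they may share variables.

A *path* is the set of pieces reached from the root by following both children at each $\wedge$ gate and one child at each $\vee$ gate. A *cut* is defined with the roles of the gates exchanged. Induction on the tree gives three facts:

- $G(x)=1$ if and only if all pieces of some path equal $1$ at $x$;
- $G(x)=0$ if and only if all pieces of some cut equal $0$ at $x$;
- a path and a cut have exactly one piece in common.

Let $\tau=\sqrt{|G|P}$ and start with $\mathcal U=\emptyset$. While there is a path whose pieces outside $\mathcal U$ have total size greater than $\tau$, add that path to $\mathcal U$. At most $|G|/\tau$ paths are added. At the end,

- the pieces of any path that lie outside $\mathcal U$ have total size at most $\tau$;
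- any cut contains at most $|G|/\tau$ pieces of $\mathcal U$, and these have total size at most $P|G|/\tau=\tau$.

Let $S$ be nonempty. We describe two ways of making $G$ constant.

In the first, fix all pieces of $\mathcal U$, one after another. If $G$ now vanishes on $S$, stop. Otherwise take $x\in S$ with $G(x)=1$, and a path whose pieces all equal $1$ at $x$. The pieces of this path in $\mathcal U$ already equal $1$ throughout $S$. Force its other pieces at $x$, at total cost at most $\tau$. Now $G=1$ on $S$.

In the second, fix all pieces outside $\mathcal U$. If $G=1$ throughout $S$, stop. Otherwise take $x\in S$ and a cut whose pieces all equal $0$ at $x$. Force the pieces of this cut that lie in $\mathcal U$, again at total cost at most $\tau$. Now $G=0$ on $S$.

The fixing costs of the two ways are at most $\sum_{G_i\in\mathcal U}w(G_i)$ and $\sum_{G_i\notin\mathcal U}w(G_i)$. The smaller of these is at most half of their sum, and Lemma 3 gives the claim. The proof for $w_\oplus$ is identical. ∎

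To apply this lemma recursively, we need pieces that are not too small. Call a formula *$\delta$-balanced* if each child of each $\wedge$ or $\vee$ gate $G$ has size greater than $\delta|G|/2$.

**Lemma 8 (Balancing).** *Let $0<\delta\le1$, $\delta'\ge\delta/2$, and $B'\ge1$. Suppose that $w(F)\le\delta'|F|$ for every $\delta$-balanced De Morgan formula of size greater than $B'$. Then $w(F)\le\delta'|F|+B'$ for every De Morgan formula. The same statement holds for $w_\oplus$ and arbitrary formulas.*

**Proof.** We use induction on $|F|$. If $|F|\le B'$, force $F$ at any point of $S$. If $F$ is larger and $\delta$-balanced, use the hypothesis.

Otherwise $F$ has a gate, say $G=G_1\vee G_2$, with $|G_1|\le\delta|G|/2$. The case of $\wedge$ is dual. If $G_1$ vanishes on $S$, replace $G_1$ by $0$ at no cost. If it does not, force $G_1$ to equal $1$, at cost at most $\delta'|G|$, and replace $G$ by $1$.

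In both cases we pay at most $\delta'$ per deleted leaf. What remains is a constant or a smaller formula, and it agrees with $F$ on the current set $S$. The induction hypothesis completes the proof. ∎

**Proof of Theorem 5, item 1.** Suppose that, for some $0<\delta\le1$ and $B\ge1$, all De Morgan formulas satisfy
$$
w(F)\le\delta|F|+B. \tag{1}
$$
We show that (1) also holds with $\delta'=3\delta/4$ and $B'=2^9B/\delta^4$.

By Lemma 8 it suffices to consider a $\delta$-balanced formula $F$ of size $s>B'$. Let $P=16B/\delta^2$, and take as pieces the maximal subformulas of size at most $P$. The parent of a piece has size greater than $P$. By balance, each piece $G_i$ therefore has size greater than $\delta P/2=8B/\delta$. Hence (1) gives $w(G_i)\le\frac98\delta|G_i|$. Since $s>32P/\delta^2$, Lemma 7 yields
$$
w(F)\le\frac9{16}\delta s+\sqrt{sP}\le\Bigl(\frac9{16}+\frac1{\sqrt{32}}\Bigr)\delta s\le\frac34\delta s .
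$$

Inequality (1) holds for $\delta=B=1$. After $j$ applications of this step we have $\delta=(3/4)^j$ and
$$
\log B=\sum_{i=0}^{j-1}\bigl(9+4i\log(4/3)\bigr)\le9j^2 .
$$
Thus $w(F)\le(3/4)^js+2^{9j^2}$ for every $j$. With $j=\lfloor\sqrt{(\log s)/18}\rfloor$, the second term is at most $\sqrt s$ and the first is $s\cdot2^{-\Omega(\sqrt{\log s})}$. ∎

Item 2 follows from the next result, which is proved in Appendix A.

**Theorem 9.** *There are constants $\alpha\in(0,1]$ and $K\ge1$ such that, for all integers $r\ge1$ and $j\ge0$, there is a De Morgan formula of size at most $K^jr^{j+2}$ all of whose explanations have degree at least $\alpha^jr^{j+1}$.*

To deduce item 2, take $j=\lceil\sqrt{\log s}\rceil$ and $r=\lfloor s^{1/(j+2)}/K\rfloor$. The size is at most $s$. For large $s$ we have $r\ge s^{1/(j+2)}/(2K)$, so every explanation has degree at least
$$
\Bigl(\frac{\alpha}{2K}\Bigr)^{j+1}s^{1-1/(j+2)}=s\cdot2^{-O(\sqrt{\log s})}.
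$$

## 6. Arbitrary Binary Gates

Conjunctions give no saving once parity gates are allowed, since parity itself has $w=n$. Polynomials do.

**Theorem 10 (Rule lists for all formulas).** *There is a constant $c>0$ such that every formula $F$ of sufficiently large size $s$ satisfies*
$$
w_\oplus(F)\le s\cdot2^{-c(\log s)^{1/3}} .
$$

As in Corollary 6, Lemma 4 turns this into a lower bound.

**Corollary 11 (Majority over the full binary basis).** *Every formula with arbitrary two-input gates that computes majority on $n$ bits, or any approximate majority, has size at least $n\cdot2^{\Omega((\log n)^{1/3})}$.*

The proof of Theorem 10 rests on a dichotomy. If much of the formula lies below substantial branching at parity gates, then that part has low degree, and we only need to fix the rest. Otherwise there is a range of sizes in which much of the formula sees no parity branching. In that range the formula behaves like a De Morgan formula, and Lemma 7 applies.

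**Proof of Theorem 10.** Suppose that, for some $0<\delta\le1$ and $B\ge1$, all formulas satisfy
$$
w_\oplus(F)\le\delta|F|+B. \tag{2}
$$
Set
$$
t=\lceil\log(64/\delta)\rceil,\qquad R=2^t,\qquad P=384B/\delta^2,\qquad P_i=PR^{3i}\quad(0\le i\le2t).
$$
Note that $1/R\le\delta/64$. We show that (2) also holds with $\delta'=29\delta/32$ and $B'=P_{2t}$. By Lemma 8, it suffices to take a $\delta$-balanced formula $F$ of size $s>B'$ and a nonempty set $S$, and to make $F$ constant at cost at most $\delta's$.

*Bounding the number of pieces.* Call a gate *large* if its size exceeds $P$. The *pieces* are the maximal subformulas of size at most $P$. A piece is *tiny* if its size is at most $\delta P/2$. By balance, the parent of a tiny piece is a $\oplus$ gate. The sibling of a tiny piece has size greater than $P/2$, so it is not tiny.

Suppose $F$ contains $U\oplus(V\oplus W)$, up to the order of children, where $U$ and $V$ are tiny pieces. Rewrite it as $(U\oplus V)\oplus W$. This preserves the function, the size, and the balance, and it reduces the number of large gates. We may therefore assume that no such pattern occurs.

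Let $N_1\le2s/(\delta P)$ be the number of pieces that are not tiny. In the tree of large gates and pieces, delete the tiny pieces and suppress their parents. This leaves a binary tree with $2N_1-1$ nodes. By our assumption, the sibling of each tiny piece is one of these nodes, and different tiny pieces have different siblings. So the total number $N$ of pieces is at most $3N_1$, and
$$
NB\le\frac{6sB}{\delta P}=\frac{\delta s}{64}. \tag{3}
$$

*Deep and shallow pieces.* At each large $\oplus$ gate, designate a child of smaller size as *light*, breaking ties arbitrarily. The edge leading to it is a *light edge*. For a piece or large gate $G$, let $\rho(G)$ be the product of the ratios $|\text{parent}|/|\text{child}|$ over the light edges between the root and $G$. Each such ratio is at least $2$. A piece is *deep* if $\rho\ge R$, and *shallow* otherwise.

*Case 1: the deep pieces have total size at least $s/2$.* Fix all shallow pieces. By (2) this costs at most $\delta s/2+NB$. We claim that every piece or large gate $G$ now agrees on $S$ with a polynomial of degree at most $|G|\rho(G)/R$.

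A shallow piece is constant, and a deep piece has degree at most its size, so the claim holds for pieces. At a $\wedge$ or $\vee$ gate, the degree is at most the sum of the degrees of the children, and both children have the same value of $\rho$ as the gate. At a $\oplus$ gate $G$, the degree is at most the maximum of the degrees of the children. For the light child $H$ we have $|H|\rho(H)=|G|\rho(G)$, and for the other child this product is smaller. The claim follows by induction.

In particular, $F$ agrees on $S$ with a polynomial $p$ of degree at most $s/R$. Conditioning on $p$ or on $1+p$ makes $F$ constant. By (3), the total cost is at most
$$
\Bigl(\frac12+\frac1{64}+\frac1{64}\Bigr)\delta s\le\delta's .
$$

*Case 2: the shallow pieces have total size greater than $s/2$.* For $1\le i\le2t$, let *band $i$* consist of the gates with size in $(P_{i-1},P_i]$. A shallow piece is *clean* for band $i$ if no light edge above it starts at a gate of that band. A shallow piece has fewer than $t$ light edges above it, so it is clean for more than half of the bands. By averaging, there is a band $i$ whose clean shallow pieces have total size at least $s/4$. Choose such an $i$.

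Call the maximal subformulas of size at most $P_i$ *blocks*, and the maximal subformulas of size at most $P_{i-1}$ *cells*. Every piece lies in a cell and every cell lies in a block. In particular, there are at most $N$ cells. The gates of a block that lie above its cells belong to band $i$. A cell is *good* if it contains a shallow piece that is clean for band $i$. The good cells have total size at least $s/4$.

First fix every cell that is not good. The light child of a $\oplus$ gate in band $i$ is made up of cells, none of which is good, so it is now constant. Each $\oplus$ gate in the band therefore either passes on its other child or negates it. After we remove constants and push negations down, each block agrees on $S$ either with a constant or with a tree of $\wedge$ and $\vee$ gates whose leaves are distinct good cells of that block, possibly negated.

Next consider a block $G$ that contains a good cell. We claim that $|G|\ge P_i/R$. Since $s>P_{2t}$, the block has a parent, and the parent has size greater than $P_i$. There are three possibilities for the ratio of the two sizes:

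- If the parent is a $\wedge$ or $\vee$ gate, the ratio is less than $2/\delta\le R$, by balance.
- If the parent is a $\oplus$ gate and $G$ is not its light child, the ratio is at most $2$.
- If $G$ is a light child, the ratio is less than $R$, because $G$ contains a shallow piece.

Thus $|G|\ge P_i/R=R^2P_{i-1}$, which means that $\sqrt{|G|P_{i-1}}\le|G|/R$.

Apply Lemma 7 to these blocks in turn, with their good cells as the pieces of that lemma. By (2), block $G$ is made constant at cost at most
$$
\frac12\sum_{\text{good cells }H\text{ in }G}\bigl(\delta|H|+B\bigr)+\frac{|G|}{R}.
$$
All blocks are now constant, and hence so is $F$. Let $s_{\mathrm{good}}\ge s/4$ be the total size of the good cells. By (3), the total cost is at most
$$
\delta(s-s_{\mathrm{good}})+\frac{\delta s_{\mathrm{good}}}2+NB+\frac sR\le\Bigl(\frac78+\frac1{64}+\frac1{64}\Bigr)\delta s=\delta's .
$$

*Iteration.* Inequality (2) holds for $\delta=B=1$. After $j$ steps we have $\delta=(29/32)^j$. The next step then has $t=O(j+1)$, and it multiplies $B$ by $384\,\delta^{-2}2^{6t^2}=2^{O((j+1)^2)}$. So there is an absolute constant $C_0$ such that
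$$
w_\oplus(F)\le(29/32)^js+2^{C_0j^3}\qquad\text{for all }j\ge1 .
$$
Taking $j=\lfloor(\log s/(2C_0))^{1/3}\rfloor$ proves the theorem. ∎

By item 2 of Theorem 5, the exponent $1/3$ in Theorem 10 cannot be raised above $1/2$. We do not know its optimal value.

## 7. Rates for General Representations

We now return to the setting of Bressan et al. (2024, Section 7). Let $\mathcal H$ be a class of subsets of a domain $X$, and let $\mathrm{Alg}(\mathcal H)$ be the algebra it generates. All sets are assumed measurable. A *graded complexity measure* is a function $\Gamma\colon\mathrm{Alg}(\mathcal H)\to\mathbb N$ that vanishes on $\mathcal H$ and satisfies
$$
\Gamma(f\cup g),\ \Gamma(f\cap g)\le1+\Gamma(f)+\Gamma(g),\qquad\Gamma(X\setminus f)\le1+\Gamma(f).
$$
One example is the least size, minus one, of a formula for $f$ whose variables are members of $\mathcal H$. This holds with or without parity gates.

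A concept $c\subseteq X$ is *uniformly interpretable at rate $r$* if, for every distribution $\mu$ on $X$ and every $\varepsilon>0$, some $f$ with $\Gamma(f)\le r(\varepsilon)$ has error $\mu(f\triangle c)\le\varepsilon$. It is *interpretable* if, for some $r$, this holds for all $\varepsilon$ below a threshold that may depend on $\mu$.

We use two results of Bressan et al. First, for every graded complexity measure, an interpretable concept is uniformly interpretable. Second, if under every distribution some $h\in\mathcal H$ has error at most $1/3$, then decision trees over $\mathcal H$ of depth $O(\log(1/\varepsilon))$ achieve error $\varepsilon$ under every distribution.

**Theorem 12 (Rates for formulas).**

1. *For every graded complexity measure, every interpretable concept is uniformly interpretable, for $\varepsilon\le1/2$, at rate*
$$
O\bigl(A(\lceil3\log(1/\varepsilon)\rceil)\bigr)=O\bigl(\log^2(1/\varepsilon)\bigr).
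$$
2. *There are a countable domain $X$, a class $\mathcal H$, a concept $c$, and a distribution $\mu$ with the following properties. Decision trees of depth $O(\log(1/\varepsilon))$ approximate $c$ to error $\varepsilon$ under every distribution. Under $\mu$, for all sufficiently small $\varepsilon$, every De Morgan formula over $\mathcal H$ with error at most $\varepsilon$ has size at least*
$$
A\bigl(\lfloor\tfrac12\log(1/\varepsilon)\rfloor-1\bigr)\ge\log(1/\varepsilon)\cdot2^{\Omega(\sqrt{\log\log(1/\varepsilon)})}.
$$
*With arbitrary two-input gates, the size is at least $\log(1/\varepsilon)\cdot2^{\Omega((\log\log(1/\varepsilon))^{1/3})}$.*

**Proof.** Item 1 combines standard boosting and amplification arguments, and is proved in Appendix B.

For item 2, let $D_n$ be the set of $n$-bit strings of weight at most $n/3$ or at least $2n/3$. Let $X=\{(n,x):n\ge1,\ x\in D_n\}$, and let $c(n,x)$ be the majority bit of $x$. For each sequence $(i_n)_{n\ge1}$ with $1\le i_n\le n$, let $\mathcal H$ contain the hypothesis $(n,x)\mapsto x_{i_n}$.

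If the $i_n$ are chosen uniformly and independently, the resulting hypothesis errs at any given point with probability at most $1/3$. So under every distribution some hypothesis has error at most $1/3$. This gives the claim about trees.

Define $\mu(n,x)=2^{-n}/|D_n|$, which is at least $4^{-n}$. Take $n=\lfloor\frac12\log(1/\varepsilon)\rfloor-1$, so that $4^{-n}>\varepsilon$. A formula with error at most $\varepsilon$ must then be correct on all of $\{n\}\times D_n$. On this set each hypothesis is one of the variables $x_1,\dots,x_n$. We obtain a formula of the same size for an approximate majority on $n$ bits. Its size is at least $A(n)$ in the De Morgan case and at least $A_\oplus(n)$ in general. Corollaries 6 and 11 complete the proof. ∎

Theorem 12 identifies the worst-case rate with $A(\Theta(\log(1/\varepsilon)))$. It remains open whether $A(n)=\Theta(n^2)$, or even whether $A(n)\ge n^{1+\Omega(1)}$. By item 2 of Theorem 5, a proof of either statement must use more about approximate majority than the absence of short explanations.

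## Appendix A. Formulas without Short Explanations

We prove Theorem 9. For $b\in\{0,1\}$, let $e_b(f)$ be the least degree of a nonzero polynomial that accepts only points with $f=b$. We build a gadget of size $O(r)$ that multiplies both $e_0$ and $e_1$ by $\Omega(r)$, provided that $e_1$ is much larger than $e_0$.

The gadget uses the existence of asymptotically good low-density parity-check codes (Gallager, 1963), in the following form.

> There are constants $\alpha\in(0,1]$ and $q$ such that, for every $r\ge1$, some linear code in $\mathbb F_2^r$ has dimension at least $\alpha r$ and minimum distance at least $\alpha r$, and is defined by at most $r$ parity checks, each involving at most $q$ coordinates.

Gallager's codes exist for all large lengths divisible by a fixed integer. Other large lengths are obtained by appending coordinates constrained to be zero. For bounded lengths one can use the whole space, after decreasing $\alpha$.

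Let $\Lambda(y)=1$ if and only if $y$ is a nonzero codeword. Write each check as a CNF, and add the clause $y_1\vee\dots\vee y_r$. This gives a De Morgan formula for $\Lambda$ of size at most $Kr$, where $K=q2^q+1$.

Say that a set *hits degree $d$* if every nonzero polynomial of degree at most $d$ accepts one of its points. The whole cube hits every degree. The set $f^{-1}(0)$ hits every degree below $e_1(f)$, and $f^{-1}(1)$ hits every degree below $e_0(f)$.

**Lemma 13.** *Let $p$ be a nonzero polynomial in $r$ disjoint blocks of variables. Suppose that some monomial of $p$ of maximum degree has degree $d_i$ in block $i$. If $S_i$ hits degree $d_i$ for each $i$, then $p$ accepts a point of $S_1\times\dots\times S_r$.*

**Proof.** Write the monomial as $m_1\cdots m_r$, with $m_i$ in block $i$. Restriction to $S_i$ is injective on polynomials of degree at most $d_i$. So there is a linear combination $\phi_i$ of evaluations at points of $S_i$ that maps each such polynomial to its coefficient of $m_i$.

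Consider any other monomial $m_1'\cdots m_r'$ of $p$. Its degree is at most $\sum_id_i$. Hence either $\deg m_i'<d_i$ for some $i$, or all block degrees agree and $m_i'\ne m_i$ for some $i$. In both cases $\phi_i(m_i')=0$. Therefore $(\phi_1\otimes\dots\otimes\phi_r)(p)=1$. This functional is a linear combination of evaluations at points of $S_1\times\dots\times S_r$, so $p$ cannot vanish there. ∎

**Lemma 14.** *Suppose that $e_1(h)\ge a$ and $e_0(h)\ge b$, where $a\ge rb>0$. Let $g=\Lambda(h(x^1),\dots,h(x^r))$, with disjoint blocks $x^1,\dots,x^r$. Then $e_1(g)\ge\alpha ra$ and $e_0(g)\ge\alpha rb$.*

**Proof.** Let $p$ be a nonzero polynomial, and choose $d_1,\dots,d_r$ as in Lemma 13.

Suppose that $\deg p<\alpha ra$. Then $Z=\{i:d_i\ge a\}$ has fewer than $\alpha r$ elements. Let $S_i$ be the whole cube for $i\in Z$, and let $S_i=h^{-1}(0)$ otherwise. On the product of these sets, the input to $\Lambda$ has weight less than $\alpha r$, so $g=0$. By Lemma 13, $p$ accepts a point of this product. Hence $e_1(g)\ge\alpha ra$.

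Now suppose that $\deg p<\alpha rb$. Then every $d_i$ is less than $a$, and $Z=\{i:d_i\ge b\}$ has fewer than $\alpha r$ elements. The dimension of the code exceeds $|Z|$, so some nonzero codeword $y$ vanishes on $Z$. Let $S_i=h^{-1}(y_i)$. If $y_i=0$, then $S_i$ hits degree $d_i$ because $d_i<a$. If $y_i=1$, then $i\notin Z$, and $S_i$ hits degree $d_i$ because $d_i<b$. On the product of these sets $g=1$, and $p$ accepts one of its points. Hence $e_0(g)\ge\alpha rb$. ∎

**Proof of Theorem 9.** Let $h_0$ be the conjunction of $r$ variables, so that $e_1(h_0)=r$ and $e_0(h_0)=1$. Obtain $h_{j+1}$ by applying $\Lambda$ to $r$ disjoint copies of $h_j$. By Lemma 14 and induction,
$$
|h_j|\le r(Kr)^j,\qquad e_1(h_j)\ge r(\alpha r)^j,\qquad e_0(h_j)\ge(\alpha r)^j .
$$
Let $f$ be the disjunction of $r$ disjoint copies of $h_j$. Its size is at most $K^jr^{j+2}$.

Let $p\ne0$ have degree less than $r(\alpha r)^j$, and choose $d_1,\dots,d_r$ as in Lemma 13. Taking $S_i=h_j^{-1}(0)$ for every $i$ shows that $p$ accepts a point with $f=0$. Some block has $d_i<(\alpha r)^j$. Taking $h_j^{-1}(1)$ in that block and the whole cube in the others shows that $p$ also accepts a point with $f=1$. So $p$ is not an explanation of $f$. ∎

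## Appendix B. The Quadratic Rate

We prove item 1 of Theorem 12. The first ingredient is the amplification argument of Moore and Shannon (1956) and Valiant (1984).

**Lemma 15.** $A(n)=O(n^2)$.

**Proof.** Consider an input of weight at most $n/3$ or at least $2n/3$. A uniformly random variable disagrees with its majority bit with probability at most $1/3$. The majority of a suitable constant number of independent random variables is therefore a random formula of constant size with error probability at most $1/8$.

If $F_1,\dots,F_4$ are independent copies of a random formula with error probability at most $\eta$, then $(F_1\vee F_2)\wedge(F_3\vee F_4)$ has error probability at most $4\eta^2$. After $j$ such steps, the size is $O(4^j)$ and the error probability is at most $2^{-2^j}/4$. Take $j=\lceil\log n\rceil$ and apply a union bound over the inputs. ∎

The second ingredient is boosting by multiplicative weights (Freund and Schapire, 1997).

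**Proof of Theorem 12, item 1.** Since $c$ is uniformly interpretable, there is a $k$ such that every distribution admits a set of complexity at most $k$ and error at most $1/14$. Let $\mu$ be a distribution and let $n=\lceil3\log(1/\varepsilon)\rceil$.

We choose sets $f_1,\dots,f_n$ in turn. Let $m_i(x)$ be the number of sets among $f_1,\dots,f_i$ that disagree with $c$ at $x$, and let $Z_i=\mathbb E_{x\sim\mu}\,8^{m_i(x)}$. Choose $f_{i+1}$ with $\Gamma(f_{i+1})\le k$ and with error at most $1/14$ under the distribution whose density with respect to $\mu$ is $8^{m_i}/Z_i$. Then $Z_{i+1}\le(1+7/14)Z_i$, so $Z_n\le(3/2)^n$. By Markov's inequality,
$$
\mu\{x:m_n(x)\ge n/3\}\le Z_n/2^n\le(3/4)^n\le\varepsilon .
$$

Substitute $f_1,\dots,f_n$ into a De Morgan formula of size $A(n)$ for an approximate majority. The result agrees with $c$ wherever $m_n<n/3$, so its error is at most $\varepsilon$. Each leaf has complexity at most $k+1$, and each gate adds at most $1$. The total complexity is at most $(k+2)A(n)$, which is $O(\log^2(1/\varepsilon))$ by Lemma 15. ∎
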